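# WILKS' THEOREM WITH OBSERVED DEGREES OF FREEDOM FOR MIXTURE MODELS WITH COMPACT LATENT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test (LRT) of a regular null hypothesis against all mixing distributions on a compact box. We construct an integer $K_n$ from one slightly perturbed Newton step at the maximum likelihood estimator and prove, under approximation conditions on the scores, that it plays the role of the degrees of freedom. If the LRT statistic is tight, its limit law given $K_n=k$ is $\chi^2(k)$. Otherwise it diverges, and its average with a Wald statistic, centred at $K_n$ and self-normalized, is asymptotically standard normal. The conditions hold at every mixing distribution for Gaussian location, Poisson and binomial mixtures. They also hold for testing the number of populations in smooth, strongly identifiable models, with or without structural parameter. In that problem, counting the fitted parameters already gives an asymptotically conservative chi-square test. All limits are taken at a fixed true distribution.

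**Résumé.** Pour le test du rapport de vraisemblance d'une hypothèse régulière contre tous les mélanges sur un pavé compact, nous construisons un nombre de degrés de liberté observable. Sous des conditions d'approximation des scores, il fournit une limite du khi-deux conditionnelle si la statistique est tendue, et une limite normale après correction et autonormalisation si elle diverge.

**Mathematics Subject Classification.** 62F05, 62G10, 62G20, 62H30.

*Keywords and phrases.* Likelihood ratio test, mixture models, degrees of freedom, number of components, convex projection.

## 1. INTRODUCTION

### 1.1. Motivations and aims

Let $X_1,\dots,X_n$ be independent with common density $p_0=p_{\gamma_0,\eta_0}$ with respect to a measure $\mu$, where
$$p_{\gamma,\eta}(x)=\int p_\gamma(x|z)\,d\eta(z).$$
The mixing distribution $\eta$ ranges over the set $\mathcal G$ of all probability measures on a compact box $\mathcal Z\subset\mathbb R^d$. The structural parameter $\gamma$ ranges over $\mathcal H\subset\mathbb R^h$, and $h=0$ means that it is absent. Let $\hat p=p_{\hat\gamma,\hat\eta}$ be the maximum likelihood estimator (m.l.e.), and let $\tilde p$ be the m.l.e. in a null submodel of dimension $\nu_0$. The LRT statistic is
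$$\Lambda_n=2\sum_{i=1}^n\log\frac{\hat p}{\tilde p}(X_i).$$

Azaïs, Gassiat and Mercadier [1] found the limit of $\Lambda_n$ when the null hypothesis is a single Gaussian, Poisson or binomial population. It is a supremum of a Gaussian process, whose law depends on the family, on $\mathcal Z$ and on the true parameter. They also showed that their Donsker condition is close to necessary for a limit to exist. Zhang and Volgushev [27, 28] proved that in Gaussian and Poisson mixtures the statistic converges when $\eta_0$ has finite support and diverges otherwise. Thresholds are therefore obtained by simulation or bootstrap [10], or the test is altered by a penalty [4] or by sample splitting [24].

We show that one chi-square calibration covers both regimes, provided that the degrees of freedom are read from the fitted model.

Fix $\varepsilon=\varepsilon_n\to0$ with $\log(1/\varepsilon)=o(\log n)$. Let $\mathcal Z_n$ be the set of vertices of a subdivision of $\mathcal Z$ into boxes with sides at most $n^{-1/3}$. Consider the polyhedron of $\mathbb R^n$
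$$\mathcal Q_n=\operatorname{conv}\Big\{\Big(\frac{p_{\hat\gamma}(X_i|z)}{\hat p(X_i)}-1\Big)_{i\le n}:z\in\mathcal Z_n\Big\}+\operatorname{span}\Big\{\big(\partial_{\gamma_j}\log p_{\hat\gamma,\hat\eta}(X_i)\big)_{i\le n}:j\le h\Big\}.$$
Draw $\zeta\sim\mathcal N(0,I_n)$ independently of the data, and project $\mathbf 1+\varepsilon\zeta$ on $\mathcal Q_n$, where $\mathbf 1=(1,\dots,1)$. Without $\zeta$, this least squares problem is a constrained Newton step of the kind used to compute the m.l.e. [23]. Let $N_n$ be the dimension of the smallest face of $\mathcal Q_n$ containing the projection. When $h=0$ and this face is a simplex, $N_n+1$ is the number of its vertices, that is, of grid points needed by the fit. Put
$$K_n=N_n-\nu_0,\qquad B_n=\sum_{i=1}^n\log^2\frac{\hat p}{\tilde p}(X_i),\qquad A_n=\frac{\Lambda_n+B_n}2 .$$

Under the conditions of Section 2, we prove that one of two things happens:

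- $\Lambda_n$ is tight, and given $K_n=k$ it is asymptotically $\chi^2(k)$;
- $\Lambda_n$ diverges, and $(A_n-K_n)/\sqrt{A_n+B_n}$ is asymptotically standard normal.

A single test is valid in both cases. For the three families of [1], including the Gaussian family in any dimension, the conditions hold at every $\eta_0\in\mathcal G$. Since $N_n$ does not depend on the hypothesis tested, this also gives confidence sets for the mixing distribution.

Two consequences involve neither the grid nor the perturbation. Let $\hat m$ be the number of atoms of $\hat\eta$. In a smooth, strongly identifiable model with $q$ populations interior to $\mathcal Z$, referring $\Lambda_n$ to $\chi^2((d+1)(\hat m-q))$ is asymptotically conservative. For univariate Gaussian mixtures and levels at most $1/2$, so is referring $A_n$ to $\chi^2(2\hat m-1-\nu_0)$, whatever $\eta_0$ is.

### 1.2. Intuition

Near $p_0$, maximizing the likelihood amounts to projecting a Gaussian vector on a convex set of scores [16]. For a polyhedral cone, the squared norm of the projection is chi-square given the dimension of the face that it meets. The set of scores of a mixture model differs from such a cone in three ways.

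First, it is curved. The Jacobian of the projection has eigenvalues in $[0,1]$, and we replace the dimension of the face by a sum of independent Bernoulli variables with these eigenvalues as parameters.

Second, when $\eta_0$ has infinite support, the set need not resemble a cone at the scale $n^{-1/2}$. A change of variables in the Gaussian integral still gives an exact identity linking the Bernoulli sum to the likelihood ratio. This identity yields a central limit theorem for arbitrary convex sets.

Third, the Gaussian picture is only approximate, and the dimension of a face is a discontinuous function of the data. However, the generating function of the Bernoulli sum is a Jacobian determinant. After integration against a small Gaussian noise, it depends continuously on the projection map itself. This is the purpose of $\zeta$, and it is also why a polyhedron can stand in for the curved set.

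### 1.3. Related questions

Conditional chi-square tests are known for finitely many linear constraints [6, 22, 25], and [17] gives the chi-bar-square law for a general convex cone. The trace of the Jacobian is the usual notion of degrees of freedom of a projection [18]. It is estimated by perturbation in [26], and its fluctuations are studied in [3]. Our change of variables is a finite dimensional case of Ramer's formula [21].

In the Gaussian sequence model, [9] and [11] prove central limit theorems for the LRT over cones and convex sets. Their centring and scaling are moments under the true parameter, whereas ours are observed. For Gaussian mixtures, [12, 20] bound the number of atoms of the m.l.e. To our knowledge, no calibration by observed degrees of freedom has been published for the nonparametric mixture LRT.

Our proofs use the convexity of $\mathcal G$ and the compactness of $\mathcal Z$. They do not give the law of the LRT against a prescribed finite number of populations, nor for unbounded $\mathcal Z$ [14, 15]. We do not claim uniformity in $\eta_0$, and we do not study power.

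### 1.4. Roadmap

Section 2 states four facts on Gaussian projections and derives the main theorem. Section 3 treats arbitrary mixing distributions in the Gaussian, Poisson and binomial families. Section 4 treats the number of populations. The proofs of the propositions are collected in Section 5.

Throughout, $|\cdot|$ is the Euclidean or $\ell^2$ norm, $\|\cdot\|_r$ is the norm of $L^r(p_0\mu)$, and $\mathbb G_n$ is the empirical process. The constant $C$ may change from line to line. We write $\chi^2_{1-\alpha}(k)$ for the quantile with $k>0$ degrees of freedom, not necessarily an integer, and $\chi^2(0)$ for the point mass at $0$.

## 2. ASYMPTOTICS FOR THE LRT STATISTIC AND ITS DEGREES OF FREEDOM

### 2.1. Gaussian projections

Let $\mathcal C\subset\mathbb R^D$ be a compact convex set containing $0$, and let $\xi\sim\mathcal N(0,I_D)$. Write $\Pi=\Pi(\xi)$ for the projection on $\mathcal C$, and $r=\xi-\Pi$. The map $\Pi$ is $1$-Lipschitz and is the gradient of a convex function. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\le J\le I$ and $Jr=0$. Set
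$$A=\langle\xi,\Pi\rangle,\qquad S=|\Pi|^2,\qquad a=A-S=\max_{x\in\mathcal C}\langle r,x\rangle\ge0 .$$

For a symmetric matrix $0\le J\le I$, let $\mathcal B(J)$ be the law of a sum of independent Bernoulli variables whose parameters are the eigenvalues of $J$. Its generating function is $w\mapsto\det(I+(w-1)J)$. Let $N$ have law $\mathcal B(J)$ given $\xi$. Gaussian integration by parts gives $\mathbb EN=\mathbb EA$, and we call this number $\kappa$.

In the next two propositions, $D$ and $\mathcal C$ depend on $n$ in an arbitrary way.

**Proposition 1.** *If $\kappa\to\infty$, then $A/\kappa\to1$ in probability and $(A-N)/\sqrt{A+S}$ converges in distribution to $\mathcal N(0,1)$.*

**Proposition 2.** *Let $P=P_n$ be orthogonal projectors of fixed rank $\nu_0$, and let $T=|\Pi-P\Pi|^2$. Suppose that $\kappa$ is bounded, $\mathbb Ea\to0$ and $\mathbb E|Pr|^2\to0$. Then $(T,N)$ is tight. Under each of its limit laws, $N\ge\nu_0$ and the conditional law of $T$ given $N$ is $\chi^2(N-\nu_0)$.*

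**Proposition 3.** *Let $F_0,F_1:\mathbb R^D\to\mathbb R^D$ be Lipschitz, with symmetric Jacobians $J_0,J_1$ between $0$ and $I$, and let $g\sim\mathcal N(0,I_D)$. The total variation distance between the mixtures $\mathbb E\,\mathcal B(J_0(g))$ and $\mathbb E\,\mathcal B(J_1(g))$ is at most*
$$(D+1)\,\mathbb E\big[\,|g|\,|F_1(g)-F_0(g)|\,\big].$$

**Proposition 4.** *For $I\subset\{1,\dots,D\}$, let $\Pi_I$ and $J_{II}$ be the corresponding subvector and principal submatrix. For each integer $\nu\ge0$ and each Borel set $E\subset\mathbb R^I$,*
$$\mathbb P(N>\nu\mid\xi)\le\sum_{|I|=\nu+1}\det J_{II},\qquad \mathbb E\big[\det J_{II}\,1_{\Pi_I\in E}\big]\le\operatorname{Leb}(E).$$

### 2.2. Main result

A sequence is called *negligible*, and written $o_*$, if it is $o(\varepsilon^c)$ for every $c>0$. For a random sequence we require $o_{\mathbb P}(\varepsilon^c)$. Negative powers of $n$ are negligible.

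For a sequence $\psi=(\psi_j)$ of functions, put $\mathcal E(\psi)=\{\langle c,\psi\rangle:|c|\le1\}$. A family of functions depending on $n$ is called *small* if it lies in some $\mathcal E(\psi)$ with $\mathbb E|\psi(X_1)|^2=o_*$. Sums of two small families are small, and so are their multiples by powers of $1/\varepsilon$.

For $t=(\tau,\eta)\in\mathbb R^h\times\mathcal G$, define
$$u_t=\frac{p_{\gamma_0,\eta}+\langle\tau,\partial_\gamma p_{\gamma_0,\eta_0}\rangle}{p_0}-1,\qquad \mathcal T_n=\{t:\sqrt n\,\|u_t\|_2\le1/\varepsilon\}.$$
The set $\mathcal U$ of all the $u_t$ is convex and contains $0$. We take for granted that the m.l.e. exist and are measurable.

**Assumption 1.** *The densities $p_\gamma(x|z)$ are positive and continuously differentiable in $\gamma$. This derivative commutes with integration in $z$ and $x$, and $\gamma_0$ is interior to $\mathcal H$. The map $z\mapsto p_{\gamma_0}(x|z)$ is $C^2$. The functions $u_t$ and $\sup_z|\partial_z^2p_{\gamma_0}(\cdot|z)|/p_0$ belong to $L^2(p_0\mu)$.*

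The next condition replaces the Donsker condition. It allows the local dimension of the model to grow.

**Assumption 2.** *There are $D=D_n=o(1/\varepsilon)$, an $\mathbb R^D$-valued function $\varphi=\varphi_n$ and a sequence of functions $\psi=\psi_n$ such that*
$$\{\sqrt n\,u_t:t\in\mathcal T_n\}\subset\mathcal E(\varphi)+\mathcal E(\psi).$$
*Moreover $\mathbb E|\varphi(X_1)|^2$ is bounded by a power of $1/\varepsilon$, and $n^{-1/2}\mathbb E|\varphi(X_1)|^3$ and $\mathbb E|\psi(X_1)|^2$ are negligible.*

**Assumption 3** (required only if $h\ge1$). *With probability tending to one, $\hat t=(\hat\gamma-\gamma_0,\hat\eta)\in\mathcal T_n$. On $\mathcal T_n$ one has $\sqrt n|\tau|\le C/\varepsilon$. The coordinates of the functions*
$$(\partial_\gamma p_{\gamma_0+\tau',\eta}-\partial_\gamma p_{\gamma_0,\eta_0})/p_0,\qquad \sqrt n|\tau'|\le C/\varepsilon,\quad(\tau,\eta)\in\mathcal T_n,$$
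*form a small family.*

The last condition expresses the regularity of the null model at $p_0$. A simple null hypothesis satisfies it with $\nu_0=0$.

**Assumption 4.** *There is an orthonormal family $e=(e_1,\dots,e_{\nu_0})$, whose span lies in the closure of $\mathbb R_+\mathcal U$ in $L^2(p_0\mu)$, such that*
$$2\sum_{i}\log\frac{\tilde p}{p_0}(X_i)=|\mathbb G_ne|^2+o_{\mathbb P}(1),\qquad \sum_i\Big(\log\frac{\tilde p}{p_0}(X_i)-\frac{\langle\mathbb G_ne,e(X_i)\rangle}{\sqrt n}\Big)^2=o_{\mathbb P}(1).$$

Let $W$ be the isonormal process on $L^2(p_0\mu)$, and put
$$m_\infty=\mathbb E\sup_{u\in\mathcal U\setminus\{0\}}W(u/\|u\|_2)_+^2\in[0,\infty].$$

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(i) If $m_\infty<\infty$, then $(\Lambda_n,K_n)$ is tight and $B_n=\Lambda_n+o_{\mathbb P}(1)$. For every limit in distribution $(\Lambda,K)$ along a subsequence, $K\ge0$ and the conditional law of $\Lambda$ given $K$ is $\chi^2(K)$.*

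*(ii) If $m_\infty=\infty$, then $\Lambda_n\to\infty$ and $A_n/K_n\to1$ in probability, $B_n\le(1+o_{\mathbb P}(1))A_n$, and*
$$\frac{A_n-K_n}{\sqrt{A_n+B_n}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}$$

*In both cases, $\mathbb P(N_n\ge1)\to1$ if the closure of $\mathbb R_+\mathcal U$ contains a line.*

*Proof.* **Step 1: coupling.** Since the $u_t$ are centred, we may centre $\varphi$ and $\psi$. After a rotation and the removal of null coordinates, $\Sigma=\operatorname{Var}\varphi(X_1)$ is invertible. The map $\langle c,\varphi\rangle\mapsto\Sigma^{1/2}c$ identifies the span $V_n$ of $\varphi$ isometrically with $\mathbb R^D$.

Call $x=\Sigma^{1/2}c$ a *representative* of $t\in\mathcal T_n$ if $|c|\le1$ and $\sqrt n\,u_t-\langle c,\varphi\rangle\in\mathcal E(\psi)$. The closure $\mathcal C_n$ of the set of representatives is compact and convex, and contains $0$. Let $\Pi$ be the projection on $\mathcal C_n$.

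Yurinskii's coupling ([19], Chapter 10) gives, for each $\delta>0$ and on an enlarged probability space, a vector $\xi\sim\mathcal N(0,I_D)$ with
$$\mathbb P(|\mathbb G_n\varphi-\Sigma^{1/2}\xi|>3\delta)\le Cb(1+|\log b|),\qquad b=D\delta^{-3}n^{-1/2}\mathbb E|\varphi(X_1)|^3 .$$
Choose $\delta$ so that $b=\delta$. Then $\mathbb G_n\varphi=\Sigma^{1/2}\xi+o_*$. We take $\zeta$ independent of $(X,\xi)$, where $X$ denotes the sample.

For a function $f$, let $\bar f=n^{-1/2}(f(X_i))_{i\le n}$, and let $\Phi$ be the matrix with columns $\bar\varphi_j$. Markov's inequality gives $n^{-1/2}\max_i|\varphi(X_i)|=o_*$. Symmetrization gives, in Hilbert–Schmidt norm,
$$\mathbb E\|\Phi^T\Phi-\Sigma\|^{3/2}\le Cn^{-3/2}\,\mathbb E\Big(\sum_i|\varphi(X_i)|^4\Big)^{3/4}\le Cn^{-1/2}\mathbb E|\varphi(X_1)|^3=o_* .$$
By the Cauchy–Schwarz inequality, $\mathbb G_n\rho$, $|\bar\rho|$ and $\|\rho\|_2$ are uniformly negligible over any small family.

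Suppose that $f-\sqrt n\,u_t$ and $f'-\sqrt n\,u_{t'}$ lie in a given small family, and that $x,x'$ represent $t,t'$. The preceding bounds give, uniformly,
$$\begin{gathered}\mathbb G_nf=\langle\xi,x\rangle+o_*,\qquad \langle\bar f,\bar f'\rangle=\langle x,x'\rangle+o_*,\\ \max_i|\bar f_i|=o_*,\qquad |x|=\sqrt n\|u_t\|_2+o_* .\end{gathered}\tag{2.1}$$

**Step 2: the m.l.e.** For $t\in\mathcal T_n$, the centred function $f_t=\sqrt n\,(p_{\gamma_0+\tau,\eta}/p_0-1)$ differs from $\sqrt n\,u_t$ by a member of a small family. To see this, integrate the derivative in Assumption 3 along $[0,\tau]$. Expanding the logarithm and using (2.1), we obtain
$$\sum_i\log\frac{p_{\gamma_0+\tau,\eta}}{p_0}(X_i)=\langle\xi,x\rangle-\frac{|x|^2}2+o_* .\tag{2.2}$$
Since $|\xi|=o_{\mathbb P}(1/\varepsilon)$, with probability tending to one this is negative whenever $\sqrt n\|u_t\|_2=1/\varepsilon$. If $h=0$, concavity then forces $\hat t\in\mathcal T_n$. If $h\ge1$, this is assumed.

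Any representative $\hat x$ of $\hat t$ therefore maximizes $\langle\xi,x\rangle-|x|^2/2$ over $\mathcal C_n$ up to $o_*$. By strong concavity,
$$\hat x=\Pi(\xi)+o_* .\tag{2.3}$$

Let $\Omega$ be the diagonal matrix with entries $(p_0/\hat p)(X_i)$, which are uniformly $1+o_*$. Write the polar decomposition $\Omega\Phi=O(\Phi^T\Omega^2\Phi)^{1/2}$, where $O$ depends only on $X$ and $O^TO=I_D$. The matrix square root is $\frac12$-Hölder in operator norm, so $\Omega\Phi=O\Sigma^{1/2}+o_*$. For $f$ and $x$ as in (2.1), it follows that
$$\bar f=Ox+o_*,\qquad \Omega\bar f=Ox+o_* .\tag{2.4}$$

**Step 3: the perturbed Newton step.** For $t=(\tau,\eta)$ and $\hat\tau=\hat\gamma-\gamma_0$, define
$$f_t^\circ=\sqrt n\Big(\frac{p_{\hat\gamma,\eta}+\langle\tau-\hat\tau,\partial_\gamma p_{\hat\gamma,\hat\eta}\rangle}{p_0}-1\Big),\qquad y(t)=\Omega(\bar f_t^\circ-\bar f_{\hat t}).$$
The map $y$ is affine, and $\mathcal Q_n$ is the image of the parameters whose $\eta$ is carried by $\mathcal Z_n$. On $\mathcal T_n$, the function $f_t^\circ$ is centred and differs from $\sqrt n\,u_t$ by a member of a deterministic small family, again by Assumption 3. Since $\Omega\mathbf 1=\mathbf 1-\Omega\bar f_{\hat t}$, relations (2.1) and (2.4) give
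$$y(t)=O(x-\hat x)+o_*,\qquad \langle\mathbf 1,y(t)\rangle=\langle\xi-\hat x,x-\hat x\rangle+o_* .\tag{2.5}$$

Write $\zeta=Og+\zeta^\perp$ with $g=O^T\zeta$. The vector $g$ is standard normal and independent of $(X,\xi,\zeta^\perp)$. Modulo the range of $O$, each $y(t)$ with $t\in\mathcal T_n$ equals $\Omega\bar\rho$, with $\rho$ in a small family $\mathcal E(\psi')$. Hence $\omega=\sup_{t\in\mathcal T_n}|\langle\zeta^\perp,y(t)\rangle|$ satisfies
$$\mathbb E(\omega^2\mid X)\le\|\Omega\|_{\rm op}^2\,\frac1n\sum_i|\psi'(X_i)|^2=o_* .\tag{2.6}$$

The projection $y^\circ$ of $\mathbf 1+\varepsilon\zeta$ on $\mathcal Q_n$ maximizes $\Psi(y)=2\langle\mathbf 1+\varepsilon\zeta,y\rangle-|y|^2$. Uniformly in $t\in\mathcal T_n$ and $|g|\le1/\varepsilon$,
$$\Psi(y(t))=|\xi+\varepsilon g-\hat x|^2-|\xi+\varepsilon g-x|^2+o_* .\tag{2.7}$$

Moving the mass of $\eta$ to $\mathcal Z_n$ by multilinear interpolation changes $\sqrt n\,u_t$ by $O(n^{-1/6})$ in $L^2$, by Assumption 1. As $|\Pi(\xi+\varepsilon g)|\le|\xi|+1$, some grid parameter $t^*\in\mathcal T_n$ has a representative within $o_*$ of $\Pi(\xi+\varepsilon g)$. By (2.7), $\Psi\circ y$ is larger at $t^*$ than at any $t$ with $\sqrt n\|u_t\|_2=1/\varepsilon$. By concavity, its maximizers among grid parameters lie in $\mathcal T_n$. Strong concavity in (2.7) now gives
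$$\sup_{|g|\le1/\varepsilon}\big|y^\circ-O(\Pi(\xi+\varepsilon g)-\hat x)\big|=o_* .\tag{2.8}$$

**Step 4: the dimension of the face.** Almost surely, the Jacobian $\mathbf J$ of the projection on $\mathcal Q_n$ at $\mathbf 1+\varepsilon\zeta$ is the orthogonal projector on the directions of the face met. Its rank is $N_n$. Put $J_1=O^T\mathbf JO$. Integration by parts in $\zeta^\perp$ gives
$$\varepsilon\,\mathbb E(N_n-\operatorname{tr}J_1\mid X)=\mathbb E(\langle\zeta^\perp,y^\circ\rangle\mid X).\tag{2.9}$$

To bound the right side, take any $t$, and set $t_0=(0,\eta_0)$ and $\lambda=\max(1,\varepsilon\sqrt n\|u_t\|_2)$. Then $t'=t_0+(t-t_0)/\lambda$ lies in $\mathcal T_n$, and
$$y(t)=y(t_0)+\lambda\big(y(t')-y(t_0)\big).$$
By (2.5), on a set of samples of probability tending to one, $|y(t)|\ge\lambda/(2\varepsilon)$ whenever $\lambda>1$. On this set,
$$|\langle\zeta^\perp,y^\circ\rangle|\le2\omega(1+2\varepsilon|y^\circ|).$$

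By (2.3) and (2.8), $|y^\circ|\le2$ with probability tending to one. As $|y^\circ|$ is $\varepsilon$-Lipschitz in $\zeta$, Gaussian concentration gives $\mathbb E(|y^\circ|^2\mid X)=O_{\mathbb P}(1)$. Together with (2.6) and (2.9), this shows that $N_n-\operatorname{tr}J_1=o_*$. Since $J_1$ has rank at most $N_n$, the law $\mathcal B(J_1)$ gives mass at least $1-(N_n-\operatorname{tr}J_1)$ to $N_n$.

Now apply Proposition 3, conditionally on $(X,\xi,\zeta^\perp)$, to
$$F_1(g)=O^Ty^\circ/\varepsilon,\qquad F_0(g)=(\Pi(\xi+\varepsilon g)-\hat x)/\varepsilon .$$
Their Jacobians are $J_1$ and $J(\xi+\varepsilon g)$. By (2.8), their difference is negligible for $|g|\le1/\varepsilon$ and at most $o_*+2|g|$ elsewhere. Also $\mathbb E[|g|^21_{|g|>1/\varepsilon}]=o_*$, because $D=o(1/\varepsilon)$. Thus, if $N$ has conditional law $\mathcal B(J(\xi+\varepsilon g))$ given $(X,\xi,\zeta)$,
$$d_{TV}\big((X,N_n),(X,N)\big)\to0 .\tag{2.10}$$
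We may therefore replace $N_n$ by $N$.

**Step 5: the null model.** Let $e_j^n$ be the projection of $e_j$ on $V_n$, and let $P$ be the projector on the span of the $e_j^n$. Given $\delta>0$, choose $v\in\mathbb R_+\mathcal U$ with $\|e_j-v\|_2\le\delta$. For large $n$ we have $v=\sqrt n\,u_t$ with $t\in\mathcal T_n$, and its representative $x$ satisfies $|x-e_j^n|\le\delta+o(1)$.

The variables $\mathbb G_n(e_j-v)$, $|\bar e_j-\bar v|$ and $\langle\xi,x-e_j^n\rangle$ have second moments at most $\delta^2+o(1)$. Since $\delta$ is arbitrary, (2.1) and (2.4) give
$$\|e_j-e_j^n\|_2\to0,\qquad \mathbb G_ne_j=\langle\xi,e_j^n\rangle+o_{\mathbb P}(1),\qquad \bar e_j=Oe_j^n+o_{\mathbb P}(1).$$
Combining this with Assumption 4 and (2.2)–(2.4), we find
$$\Lambda_n=2A-S-|P\xi|^2+o_{\mathbb P}(1),\qquad \sqrt{B_n}=|\Pi-P\xi|+o_{\mathbb P}(1).\tag{2.11}$$

**Step 6: the two regimes.** Let $\sigma=\sqrt{1+\varepsilon^2}$. From now on, replace $\xi$ by the standard normal vector $(\xi+\varepsilon g)/\sigma$, and $\mathcal C_n$ by $\mathcal C=\mathcal C_n/\sigma$. Then $N$ is exactly the variable of Section 2.1. The vectors $\xi$ and $\Pi$ have norms $O_{\mathbb P}(\sqrt D)$ and have moved by $O_{\mathbb P}(\varepsilon\sqrt D)$. Since $\varepsilon D\to0$, (2.11) still holds, and
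$$\hat x=\Pi+O_{\mathbb P}(\varepsilon\sqrt D).\tag{2.12}$$

We first claim that
$$\mathbb E|Pr|^2=o(1+\kappa).\tag{2.13}$$
Take $v$ as in Step 5, with $\delta\le1$. For large $n$, $v/(2\varepsilon)$ is also of the form $\sqrt n\,u_t$ with $t\in\mathcal T_n$. So there is a deterministic $x\in\mathcal C$ such that $b=e_j^n-2\varepsilon x$ has norm at most $\delta+o(1)$. Then
$$\langle r,e_j^n\rangle\le2\varepsilon a+\langle r,b\rangle .$$
Here $\varepsilon^2\mathbb Ea^2\le\varepsilon^2\mathbb E|\xi|^4\to0$ and $\mathbb E\langle r,b\rangle^2\le2|b|^2(1+\kappa)$. The same argument applies to $-e_j$, which proves (2.13).

For a subset $E$ of $L^2(p_0\mu)$, let $m(E)=\mathbb E\sup_{v\in E}(2W(v)-\|v\|_2^2)$. Then $m(\mathcal C)=\mathbb E(2A-S)\in[\kappa,2\kappa]$. Moreover $m_\infty$ is the supremum of $m(E)$ over finite sets $E\subset\mathbb R_+\mathcal U$. Each such set is approached by points of $\mathcal C$, so $\liminf m(\mathcal C)\ge m_\infty$.

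Conversely, every point of $2\mathcal C$ is within $o_*$ of some $v\in\mathbb R_+\mathcal U$. By Jensen's inequality, replacing each $W(v)$ by its conditional expectation given the restriction of $W$ to $V_n$ can only decrease an expected maximum. Hence $m(2\mathcal C)\le m_\infty+o_*$. Thus $m(\mathcal C)$ and $m(2\mathcal C)$ both tend to $m_\infty$.

If $m_\infty=\infty$, then $\kappa\to\infty$. We have
$$|\Pi-P\xi|^2=S+2\langle Pr,P\xi\rangle-|P\xi|^2 .$$
So (2.11) and (2.13) give $B_n=S+o_{\mathbb P}(\sqrt\kappa)$ and $A_n=A+o_{\mathbb P}(\sqrt\kappa)$. Since $S\le A$, Proposition 1 proves (ii).

If $m_\infty<\infty$, then $\kappa$ is bounded. For $0<s\le1$ the point $(1+s)\Pi$ lies in $2\mathcal C$, so
$$2s\,\mathbb Ea\le m(2\mathcal C)-m(\mathcal C)+s^2\kappa .$$
It follows that $\mathbb Ea\to0$. By (2.11) and (2.13), $\Lambda_n$ and $B_n$ both equal $|\Pi-P\Pi|^2+o_{\mathbb P}(1)$, and Proposition 2 proves (i).

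The last assertion is clear in case (ii). In case (i), the proof of (2.13) applies to the rank one projector built from the given line, and Proposition 2 gives $N\ge1$ in the limit. $\square$

Put $c_n=2A_n/(A_n+B_n)$, with $c_n=1$ if the denominator vanishes.

**Corollary 1.** *Let Assumptions 1–4 hold, and let $0<\alpha<1$.*

*(a) One has*
$$\mathbb P\big(K_n\ge1,\ c_nA_n>\chi^2_{1-\alpha}(c_nK_n)\big)=\alpha\,\mathbb P(K_n\ge1)+o(1).$$

*(b) Let $\alpha\le1/2$, and let $\bar K_n$ be an integer valued statistic with $\mathbb P(K_n\le\bar K_n)\to1$. Then*
$$\limsup\mathbb P\big(\bar K_n\ge1,\ A_n>\chi^2_{1-\alpha}(\bar K_n)\big)\le\alpha .$$
*If $m_\infty<\infty$, this holds for every $\alpha$, and also with $\Lambda_n$ in place of $A_n$.*

*Proof.* In case (i), $A_n=\Lambda_n+o_{\mathbb P}(1)$. In probability, $c_n\to1$ on $\{K_n\ge1\}$ and $A_n\to0$ on $\{K_n=0\}$. Both claims follow.

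In case (ii), let $z_{1-\alpha}$ be the normal quantile. The event in (a) reads
$$A_n-K_n>(z_{1-\alpha}+o_{\mathbb P}(1))\sqrt{2K_n/c_n},$$
and $2K_n/c_n=(1+o_{\mathbb P}(1))(A_n+B_n)$. For (b), use $A_n+B_n\le(2+o_{\mathbb P}(1))K_n$ and $z_{1-\alpha}\ge0$. $\square$

## 3. AN ARBITRARY MIXING DISTRIBUTION AGAINST ANY MIXTURE

### 3.1. General result

In this section $h=0$. Let $\mathcal R_n$ be the set of $\eta\in\mathcal G$ that the test of Corollary 1(a) does not reject when $\tilde p=p_\eta$ and $\nu_0=0$. The same integer $K_n=N_n$ serves for every $\eta$.

**Theorem 2.** *Let $p(\cdot|z)$ be one of the following:*

- *the $\mathcal N(z,I_d)$ density;*
- *the Poisson density with mean $z\in\mathcal Z\subset(0,\infty)$;*
- *the binomial density with a fixed number of trials and $z\in\mathcal Z\subset(0,1)$.*

*Take $\varepsilon=(\log n)^{-d}$. For every $\eta_0\in\mathcal G$ and every null model satisfying Assumption 4, the conclusions of Theorem 1 and Corollary 1 hold. Moreover $\liminf\mathbb P(\eta_0\in\mathcal R_n)\ge1-\alpha$. Unless $\eta_0$ is a Dirac mass on the boundary of $\mathcal Z$,*
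$$\mathbb P(\eta_0\in\mathcal R_n)\to1-\alpha .$$

*Proof.* Assumption 1 is immediate, and Assumption 2 is checked in the next three subsections.

For the last claim we need a line in the closure of $\mathbb R_+\mathcal U$. An interior Dirac mass can be moved in two opposite directions. If $\eta_0$ has two distinct support points, mass can be transferred in either direction between small neighbourhoods of them. Both operations change the mean of $X_1$ to first order, so the resulting scores are nonzero. $\square$

By [28], in the Gaussian and Poisson families, case (i) of Theorem 1 occurs exactly when $\eta_0$ has finite support.

### 3.2. Application to the Gaussian family

We check Assumption 2 for any $\varepsilon\le(\log n)^{-d}$ with $\log(1/\varepsilon)=o(\log n)$. Let $\phi$ be the standard normal density and $H_\beta$ the Hermite polynomials. Let $M\ge1$ bound $|z|$ on $\mathcal Z$, and put $w=\phi/p_0\le Ce^{M|x|}$. Writing $|\beta|$ for the total degree, we have
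$$u_t=w\sum_{|\beta|\ge1}\frac{H_\beta}{\beta!}\int z^\beta\,d(\eta-\eta_0).\tag{3.1}$$

Gaussian hypercontractivity states that $\|R\|_{L^6(\phi)}\le5^{k/2}\|R\|_{L^2(\phi)}$ for polynomials $R$ of degree at most $k$. With Hölder's inequality it gives $\|R\|_{L^6(\phi)}\le C^k\|R\|_{L^1(\phi)}$. Two applications of the Cauchy–Schwarz inequality then yield
$$\|wR\|_3\le C\|R\|_{L^6(\phi)}\le C^k\|R\|_{L^1(\phi)}\le C^k\|wR\|_2 .\tag{3.2}$$
The first inequality in (3.2) also gives $\|wH_\beta\|_2^2\le C^{|\beta|}\beta!$.

Cut (3.1) at degree $k=\lceil2\log n/\log\log n\rceil$. The remainder, multiplied by $\sqrt n$, lies in $\mathcal E(\psi)$ with $\psi_\beta=C\sqrt n\,(2M)^{|\beta|}wH_\beta/\beta!$ for $|\beta|>k$. We have
$$\mathbb E|\psi(X_1)|^2\le n\sum_{j>k}\frac{C^j}{j!}=n^{-1+o(1)} .$$

Let $\varphi$ be $2/\varepsilon$ times an orthonormal basis of $\operatorname{span}\{wH_\beta:1\le|\beta|\le k\}$. On $\mathcal T_n$, the truncated sum multiplied by $\sqrt n$ lies in $\mathcal E(\varphi)$. Here $D\le(k+1)^d=o(1/\varepsilon)$ and $\mathbb E|\varphi(X_1)|^2=4D/\varepsilon^2$. By (3.2), $\mathbb E|\varphi(X_1)|^3=n^{o(1)}$. So Assumption 2 holds.

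In dimension one, the randomization can be removed at the price of a conservative test.

**Theorem 3.** *Consider univariate Gaussian location mixtures on a compact interval, any $\eta_0\in\mathcal G$, and a null model satisfying Assumption 4. For $\alpha\le1/2$,*
$$\limsup\mathbb P\big(2\hat m-1>\nu_0,\ A_n>\chi^2_{1-\alpha}(2\hat m-1-\nu_0)\big)\le\alpha .$$

*Proof.* The statement does not involve $\varepsilon$, so we may take $\varepsilon=\exp(-k\sqrt{\log\log n})$. Now $D=k$, and the representative obtained by truncating (3.1) is an affine function of the first $k$ moments of $\eta$. By Corollary 1(b) and (2.10), it suffices to prove that $\mathbb P(N\ge2\hat m)\to0$. As $N\le k$, only the values $\hat m=m$ with $2m\le k$ matter.

Moment vectors of measures with $m$ atoms lie on the $m$-th secant variety of the rational normal curve of degree $k$. This variety has dimension $2m-1$ and degree $\binom{k-m+1}{m}\le2^k$ (see [13]). Affine maps increase neither dimension nor degree. Therefore, for each set $I$ of $2m$ coordinates, $\hat x_I$ lies on a deterministic real algebraic hypersurface of degree at most $2^k$ whenever $\hat m=m$.

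By (2.12), $|\Pi-\hat x|\le\sqrt\varepsilon$ and $|\Pi|\le2\sqrt k$ with probability tending to one. In a ball of radius $R$ in $\mathbb R^s$, the proportion of points within $\delta$ of a real algebraic hypersurface of degree $l$ is at most $Csl\delta/R$, with $C$ absolute [2]. The volume of the ball is at most $e^{\pi R^2}$. Summing Proposition 4 over the at most $2^k$ sets $I$, we get
$$\mathbb P(N\ge2\hat m)\le o(1)+C^k\sqrt\varepsilon\longrightarrow0 .\qquad\square$$

### 3.3. Application to the Poisson family

Let $\mathcal Z=[M_0,M]$ and $\pi_x=np_0(x)$. Then
$$\frac{M_0}{x+1}\le\frac{\pi_{x+1}}{\pi_x}\le\frac M{x+1}.$$
Let $L$ be the largest $x$ with $\pi_x\ge1$. We have $L\sim\log n/\log\log n$, so negligible means smaller than every negative power of $L$. For $0\le i\le L/2$,
$$\Big(\frac L{2M}\Big)^i\le\pi_{L-i}\le\Big(\frac{L+1}{M_0}\Big)^{i+1}.\tag{3.3}$$
Put $j=\lceil\sqrt{\log L}\rceil$ and $k=\lceil\log^2L\rceil$.

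For $x\le L-j$, take $\varphi_x=\varepsilon^{-1}p_0(x)^{-1/2}1_{\{x\}}$. For $t\in\mathcal T_n$, the restriction of $\sqrt n\,u_t$ to these cells lies in $\mathcal E(\varphi)$. We have $D\le L=o(1/\varepsilon)$ and $\mathbb E|\varphi(X_1)|^2=D/\varepsilon^2$. By (3.3) and the monotonicity of $\pi_x$ for $x\ge M$,
$$n^{-1/2}\mathbb E|\varphi(X_1)|^3=\varepsilon^{-3}\sum_{x\le L-j}\pi_x^{-1/2}=o_* .$$

On the remaining cells we control high moments by lower ones through positivity, an idea used for finitely supported $\eta_0$ in [27]. Let $y=L-4k$ and
$$\lambda(dz)=\frac{z^ye^{-z}\,\eta(dz)}{\int z^ye^{-z}\,d\eta_0}.$$
Let $\lambda_0$ be the probability measure obtained for $\eta=\eta_0$. Then
$$\int z^s\,d(\lambda-\lambda_0)=u_t(y+s)\int z^s\,d\lambda_0,\qquad M_0^s\le\int z^s\,d\lambda_0\le M^s .\tag{3.4}$$

Write $o(1)^k$ for a quantity whose absolute value has $k$-th root tending to $0$, uniformly on $\mathcal T_n$. For $0\le s\le2k$, (3.3) gives
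$$|u_t(y+s)|\le\varepsilon^{-1}\pi_{y+s}^{-1/2}\le\varepsilon^{-1}(2M/L)^k .$$
So the moments of $\lambda-\lambda_0$ up to order $2k$ are uniformly $o(1)^k$.

Let $b$ be the largest support point of $\eta_0$. For fixed $\delta>0$, $\lambda_0([M_0,b-\delta])$ decays exponentially in $y$, and $k=o(y)$. Hence $\int(z-b)^{2k}d\lambda_0=o(1)^k$. By the moment bound just proved, the same is true for $\lambda$.

For $s\ge2k$, expand $z^s$ at $b$ to order $2k-1$. The absolute values of the coefficients of the Taylor polynomial sum to at most $C^s$, and the remainder is at most $C^s(z-b)^{2k}$. Thus (3.4) gives $|u_t(y+s)|\le C^so(1)^k$. In particular, for large $n$,
$$|u_t(L-j+i)|\le C^ie^{-k}\qquad(i\ge1).$$

The restriction of $\sqrt n\,u_t$ to these cells therefore lies in $\mathcal E(\psi)$, with $\psi_i=\sqrt n\,(2C)^ie^{-k}1_{\{L-j+i\}}$. By (3.3), $\pi_{L-j+i}\le e^{o(k)}(2M/L)^i$. So $\mathbb E|\psi(X_1)|^2\le e^{-2k+o(k)}=o_*$, and Assumption 2 holds.

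### 3.4. Application to the binomial family

The sample space is finite and $p_0$ is positive. Assumption 2 holds with $\varphi_x=\varepsilon^{-1}p_0(x)^{-1/2}1_{\{x\}}$ and $\psi=0$. Identifiability of $\eta$ is not needed.

## 4. THE NUMBER OF POPULATIONS, WITH OR WITHOUT STRUCTURAL PARAMETER

We now test "$\eta$ has at most $q$ atoms" against $\eta\in\mathcal G$, with $\gamma$ unknown under both hypotheses.

**Assumption 5.** *The measure $\eta_0$ has exactly $q$ atoms $z_1,\dots,z_q$, all interior to $\mathcal Z$. The set $\mathcal H$ is compact and convex, with $\gamma_0$ in its interior. On a neighbourhood of $\mathcal H\times\mathcal Z$, the map $(\gamma,z)\mapsto p_\gamma(x|z)/p_0(x)$ is positive and $C^\infty$. This map and each of its derivatives have an envelope in $L^3(p_0\mu)$.*

The next condition is a version of strong identifiability [5] adapted to arbitrary mixing distributions.

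**Assumption 6.** *The equality $p_{\gamma,\eta}=p_0$ a.e. implies $(\gamma,\eta)=(\gamma_0,\eta_0)$. If $\tau\in\mathbb R^h$ and a continuous linear form $\mathcal L$ on $C^2(\mathcal Z)$ satisfy*
$$\mathcal L\,p_{\gamma_0}(x|\cdot)+\langle\tau,\partial_\gamma p_{\gamma_0,\eta_0}(x)\rangle=0\quad\text{a.e.},\tag{4.1}$$
*then $\tau=0$ and $\mathcal L=0$.*

### 4.1. Sets of scores

**Proposition 5.** *Under Assumptions 5 and 6, there is a fixed sequence $\varphi^\circ$ of centred functions, with $\|\varphi_j^\circ\|_3=O(j^{-s})$ for every $s$, such that each $u\in\mathcal U$ can be written*
$$u=\langle c,\varphi^\circ\rangle,\qquad|c|\le C\|u\|_2 .\tag{4.2}$$
*Assumptions 1–4 hold with $\nu_0=h+(d+1)q-1$. Moreover $m_\infty<\infty$ and $\sqrt n\|u_{\hat t}\|_2=O_{\mathbb P}(1)$.*

**Proposition 6.** *Under Assumptions 5 and 6, $\mathbb P\big(K_n\le(d+1)(\hat m-q)\big)\to1$.*

### 4.2. Asymptotic distribution of the LRT statistic

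These propositions, Theorem 1 and Corollary 1(b) give the following result.

**Theorem 4.** *Let Assumptions 5 and 6 hold, and let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log n)$. Then $(\Lambda_n,K_n)$ is tight, and for every $k\ge0$ and $x>0$,*
$$\mathbb P(\Lambda_n\le x,\ K_n=k)-\mathbb P(K_n=k)\,\mathbb P(\chi^2(k)\le x)\longrightarrow0 .$$
*Furthermore, for every $\alpha\in(0,1)$,*
$$\limsup\mathbb P\Big(\hat m>q,\ \Lambda_n>\chi^2_{1-\alpha}\big((d+1)(\hat m-q)\big)\Big)\le\alpha .$$

The last threshold is the one that Wilks' theorem would prescribe if $\hat m$ had been fixed in advance and the model were regular.

### 4.3. Application to three models

*Gaussian location and Poisson mixtures.* Here $h=0$. Condition (4.1) forces $\mathcal L$ to vanish on all polynomials in the Gaussian case, and on all polynomials times $e^{-z}$ in the Poisson case. Both sets are dense in $C^2(\mathcal Z)$. Taking $\mathcal L=\eta-\eta_0$ gives identifiability as well. The envelopes grow at most exponentially, so they lie in $L^3(p_0\mu)$.

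*Poisson regression with a random intercept.* Let $X=(Y,V)$, where the covariate $V\in\mathbb R^h$ is bounded, is independent of the latent variable, and has a nonsingular covariance matrix. Given $V$ and $z\in\mathcal Z\subset(0,\infty)$, let $Y$ be Poisson with mean $ze^{\langle\gamma,V\rangle}$. The envelopes are bounded by $C^{Y+1}$, so they lie in $L^3(p_0\mu)$.

Summing (4.1) against $y(y-1)\cdots(y-k+1)$ gives
$$\mathcal L(z^k)+k\langle\tau,V\rangle\int z^k\,d\eta_0=0\quad\text{a.s.}$$
The case $k=1$ forces $\tau=0$, and then $\mathcal L=0$. The same factorial moments identify $(\gamma,\eta)$. Theorem 4 thus applies with the regression coefficients as structural parameter.

## 5. PROOFS

Put $Q=2A-S=|\xi|^2-|r|^2$. Then $S\le A\le Q$, $\mathbb EQ\le2\kappa$ and $\nabla Q=2\Pi$. Hence $\sqrt Q$ and $\sqrt S$ are $1$-Lipschitz functions of $\xi$. By Gaussian concentration, each deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$.

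We shall also use Piola's identity: the rows of the cofactor matrix of a Jacobian are divergence free ([7], Section 8.1). Let $J$ be the Jacobian of a Lipschitz map, let $M=I+(w-1)J$, and let $M^\sharp$ be the adjugate of $M$. Mollification and integration by parts give
$$\mathbb E\operatorname{tr}(M^\sharp F')=\mathbb E\langle\xi,M^\sharp F\rangle\tag{5.1}$$
for every locally Lipschitz field $F$ that has polynomial growth together with its Jacobian $F'$. Both sides are polynomials in $w$, so $w$ may be complex, the bracket being bilinear. If $|w|=1$ and $J$ is symmetric between $0$ and $I$, then $|\det M|\le1$ and $\|M^\sharp\|_{\rm op}\le1$.

**Proof of Proposition 1.** For $w>0$, the map $\xi\mapsto\xi+(w-1)\Pi(\xi)$ is a bi-Lipschitz bijection. Indeed, it is the identity plus a strict contraction if $w<1$, and it is strongly monotone if $w\ge1$. Its Jacobian determinant is $\mathbb E(w^N\mid\xi)$. Changing variables in the Gaussian integral gives
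$$\mathbb E\Big[w^N\exp\Big(-(w-1)A-\frac{(w-1)^2}2S\Big)\Big]=1 .\tag{5.2}$$

By concentration, $Q$, $S$ and $A=(Q+S)/2$ differ from their means by $O_{\mathbb P}(\sqrt\kappa)$. Also $\mathbb Ee^{cQ/\kappa}$ is eventually bounded for each fixed $c$.

Let $v^2=\kappa+\mathbb ES\in[\kappa,2\kappa]$ and $Y=(N-A)/v$. With $w=e^{\lambda/v}$ and $\lambda\in\mathbb R$, identity (5.2) becomes $\mathbb Ee^{\lambda Y-R_\lambda}=1$, where
$$R_\lambda=\Big(w-1-\frac\lambda v\Big)A+\frac{(w-1)^2}2S .$$
We have $0\le R_\lambda\le C_\lambda Q/\kappa$, and $R_\lambda\to\lambda^2/2$ in probability. Moreover,
$$(\mathbb Ee^{\lambda Y})^2\le\mathbb Ee^{2\lambda Y-R_{2\lambda}}\;\mathbb Ee^{R_{2\lambda}}=O(1)$$
for every $\lambda$. So $e^{\lambda Y}$ is uniformly integrable, and $\mathbb Ee^{\lambda Y}\to e^{\lambda^2/2}$. As $(A+S)/v^2\to1$ in probability, the result follows. $\square$

**Proof of Proposition 2.** All moments of $Q$ are bounded and $\mathbb EN=\kappa$, which gives tightness. The variables $a$ and $|Pr|$ have bounded moments of every order, so they tend to $0$ in every $L^p$.

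Since $Jr=0$, we have $\nabla a=(I-J)\Pi$. Integration by parts for the fields $a\Pi$ and $Pr$ gives
$$\mathbb E\langle\Pi,(I-J)\Pi\rangle\le\mathbb E(aA)\to0,\qquad \mathbb E\operatorname{tr}(P(I-J))=\mathbb E\langle P\xi,Pr\rangle\to0 .$$
Put $Y=\Pi-P\Pi$. As $(I-J)^2\le I-J$, the quantities $(I-J)P$ and $(I-J)Y$ tend to $0$ in probability, and hence in every $L^p$. So does $\langle r,Y\rangle=a-\langle Pr,\Pi\rangle$.

Let $|w|=1$ and $\Delta=\det M=\mathbb E(w^N\mid\xi)$. Then $\operatorname{tr}(M^\sharp J)=\partial_w\Delta$ and $M^\sharp r=\Delta r$. From $M^\sharp M=\Delta I$ we also get
$$wM^\sharp=\Delta I+(w-1)M^\sharp(I-J),\qquad wM^\sharp J=\Delta I-M^\sharp(I-J).$$

Fix $\lambda>0$ and take $F=e^{-\lambda T}Y$, so that $F'=e^{-\lambda T}[(I-P)J-2\lambda YY^TJ]$. Up to terms that tend to $0$ in $L^1$ uniformly in $w$,
$$w\operatorname{tr}(M^\sharp F')=e^{-\lambda T}\big(w\,\partial_w\Delta-\nu_0\Delta-2\lambda T\Delta\big),\qquad w\langle\xi,M^\sharp F\rangle=e^{-\lambda T}T\Delta .$$
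Insert these in (5.1) and extract the coefficient of $w^k$ by integrating over the unit circle. We obtain
$$\mathbb E\big[1_{N=k}\,e^{-\lambda T}\big(k-\nu_0-(1+2\lambda)T\big)\big]\to0 .$$

Under a limit law, $G(\lambda)=\mathbb E[1_{N=k}e^{-\lambda T}]$ therefore solves $(k-\nu_0)G+(1+2\lambda)G'=0$. Hence
$$G(\lambda)=\mathbb P(N=k)\,(1+2\lambda)^{-(k-\nu_0)/2}.$$
For $k\ge\nu_0$ this is the announced law. For $k<\nu_0$, boundedness of $G$ forces $\mathbb P(N=k)=0$. $\square$

**Proof of Proposition 3.** For $|w|=1$ and $0\le s\le1$, let $M_s=I+(w-1)((1-s)J_0+sJ_1)$. By (5.1),
$$\frac d{ds}\mathbb E\det M_s=(w-1)\,\mathbb E\operatorname{tr}\big(M_s^\sharp(J_1-J_0)\big)=(w-1)\,\mathbb E\langle g,M_s^\sharp(F_1-F_0)\rangle .$$
On the unit circle, the two generating functions thus differ by at most $2\mathbb E[|g|\,|F_1-F_0|]$. The same bound holds for each of their $D+1$ coefficients. The total variation distance is half the sum of these differences. $\square$

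**Proof of Proposition 4.** We have $1_{N>\nu}\le\binom N{\nu+1}$. The conditional mean of the right side is the elementary symmetric function of order $\nu+1$ of the eigenvalues of $J$. This is the sum of the principal minors of that order.

For the second bound, fix the coordinates of $\xi$ outside $I$. The map $\xi_I\mapsto\Pi_I$ is the Lipschitz gradient of a convex function, so its fibres are convex. By the area formula, almost every fibre is countable, and hence has at most one point. The area formula then bounds the Lebesgue integral of $\det J_{II}\,1_{\Pi_I\in E}$ by $\operatorname{Leb}(E)$. The Gaussian density is at most $1$, which concludes the proof. $\square$

**Proof of Proposition 5.** For $t=(\tau,\eta)$, let $[t]$ be $|\tau|$ plus the norm of $\eta-\eta_0$ in the dual of $C^2(\mathcal Z)$. Choose smooth functions $\chi_j$ equal to $1$ near $z_j$ and to $0$ near the other atoms. Put $\varpi(z)=\prod_j|z-z_j|^2$. For $f\in C^2(\mathcal Z)$,
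$$\Big|f(z)-\sum_j\chi_j(z)\big(f(z_j)+\langle\nabla f(z_j),z-z_j\rangle\big)\Big|\le C\|f\|_{C^2}\,\varpi(z).$$
Since $\eta\ge0$ and $\int\varpi\,d\eta=\int\varpi\,d(\eta-\eta_0)$, there are finitely many fixed smooth functions $f_l$ with
$$[t]\le|\tau|+C\max_l\Big|\int f_l\,d(\eta-\eta_0)\Big| .\tag{5.3}$$

Write $v_t=p_{\gamma_0+\tau,\eta}/p_0-1$ when $\gamma_0+\tau\in\mathcal H$. We claim that
$$[t]\le C\|u_t\|_1,\qquad[t]\le C\|v_t\|_1 .\tag{5.4}$$
Suppose that one of the ratios $\|u_t\|_1/[t]$ or $\|v_t\|_1/[t]$ tends to $0$ along a sequence. In the second case, compactness, identifiability and (5.3) imply $[t]\to0$.

Along a subsequence, $(\tau,\eta-\eta_0)/[t]$ has a weak-star limit $(\tau^*,\mathcal L)$, which is nonzero by (5.3). The normalized functions converge pointwise to the left side of (4.1), taken at $(\tau^*,\mathcal L)$ and divided by $p_0$. Fatou's lemma shows that this limit vanishes. This contradicts Assumption 6 and proves (5.4).

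Multiply $p_\gamma(x|z)/p_0(x)$ by a smooth cutoff equal to $1$ near $\mathcal H\times\mathcal Z$, and expand it in a real Fourier series $\sum_jb_j(x)\theta_j(\gamma,z)$ on a large torus. Order the terms by frequency. Then $\|\theta_j\|_{C^2}\le Cj^2$, and Assumption 5 gives $\|b_j\|_3=O(j^{-s})$ for every $s$.

The coefficient of $b_j$ in $u_t$, and in $v_t$, is at most $Cj^2[t]$ in absolute value. Let $\varphi_j^\circ$ be $j^3b_j$ minus its mean. Since $u_t$ and $v_t$ are centred, both have the form $\langle c,\varphi^\circ\rangle$ with $|c|\le C[t]$. With (5.4), this proves (4.2). It follows that $m_\infty\le C\sum_j\|\varphi_j^\circ\|_2^2<\infty$.

Assumption 1 is clear. For Assumption 2, let $\varphi$ consist of the first $\lceil\varepsilon^{-1/2}\rceil$ terms of $(C/\varepsilon)\varphi^\circ$, and let $\psi$ consist of the others. On $\mathcal T_n$ we have $[t]\le C/(\varepsilon\sqrt n)$. The same Fourier expansion, applied to $\partial_\gamma p_\gamma(x|z)/p_0(x)$, then gives the smallness required in Assumption 3.

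To localize the estimators we use the inequality $\log(1+v)\le v-v_-^2/2$, as in [1, 8]. Suppose that $v_t=\langle c,\varphi^\circ\rangle$ has likelihood at least that of $p_0$. Then
$$n\Big(\frac1n\sum_i(v_t(X_i))_-\Big)^2\le2\sqrt n\,|c|\,|\mathbb G_n\varphi^\circ| .$$
By (5.4), $\mathbb E(v_t(X_1))_-=\|v_t\|_1/2\ge|c|/C$. Symmetrization and the contraction inequality show that the empirical mean differs from this by $|c|\,O_{\mathbb P}(n^{-1/2})$, uniformly in $c$. Hence $|c|$ and $[t]$ are $O_{\mathbb P}(n^{-1/2})$, uniformly over such $t$. Applied to $\hat t$, this completes Assumption 3 and bounds $\|u_{\hat t}\|_2$.

Applied to the null m.l.e., the same bound shows that its structural parameter, weights and atoms are $\sqrt n$-consistent after relabelling. The Fisher information of these $\nu_0$ parameters is nonsingular by Assumption 6. The usual Taylor expansion gives Assumption 4, with $e$ an orthonormal basis of their scores. These scores and their opposites are limits of elements of $\mathbb R_+\mathcal U$, because the true parameter is interior. $\square$

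**Proof of Proposition 6.** The variable $N$ is tight, and $\hat m\ge q$ with probability tending to one. By (2.10) and Proposition 5, it suffices to show, for fixed $m\ge q$ and $R>0$, that
$$\mathbb P\big(\hat m\le m,\ \sqrt n\|u_{\hat t}\|_2\le R,\ N>\nu\big)\to0,\qquad\nu=h+(d+1)m-1 .\tag{5.5}$$

Let $\mathcal S$ be the set of subsequential $L^2$ limits of sequences $\sqrt n\,u_{t_n}$ of norm at most $R$, where $\eta_n$ has at most $m$ atoms. By (4.2), all these sequences lie in one compact set. So $\mathcal S$ is compact, and the distance from $\sqrt n\,u_{t_n}$ to $\mathcal S$ tends to $0$ uniformly over such sequences.

We now describe $\mathcal S$. By (5.4), $[t_n]=O(n^{-1/2})$, and we may assume that each atom converges. An atom whose limit is not one of the $z_j$ has mass $O(n^{-1/2})$.

Consider the $k_j\ge1$ atoms that converge to $z_j$. Their total mass is $\eta_0(\{z_j\})+O(n^{-1/2})$. Their first two moments about $z_j$ are $O(n^{-1/2})$, and the third absolute moment is $o(n^{-1/2})$. Their second moment matrix differs by $O(1/n)$ from the one about their barycentre, which has rank at most $k_j-1$.

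Every limit of $\sqrt n(\eta_n-\eta_0)$ therefore has the form
$$\mathcal Lf=\sum_{j=1}^q\big(\alpha_jf(z_j)+\langle\beta_j,\nabla f(z_j)\rangle\big)+\sum_{i=1}^{m-q}\mathcal L_if,\qquad\mathcal L1=0 .$$
Here each $\mathcal L_if$ is either $\rho f(z)$ with $\rho\ge0$ and $z\in\mathcal Z$, or $\langle v,\nabla^2f(z_j)v\rangle$ with $v\in\mathbb R^d$ and $j\le q$. Together with $\tau$, this makes at most $\nu$ parameters. So $\mathcal S$ lies in finitely many locally Lipschitz images of subsets of $\mathbb R^\nu$. Its projection on any $\nu+1$ orthonormal directions is a compact Lebesgue null set.

Use in $V_n$ the coordinates obtained by Gram–Schmidt orthonormalization of $\varphi^\circ$, and fix an integer $l$. By (4.2), every $x\in\mathcal C$ is within $o_*$ of a combination $\langle c,\varphi^\circ\rangle\in V_n$ with $|c|\le C(1+|x|)$. Integration by parts and the Cauchy–Schwarz inequality give
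$$\mathbb E\sum_{i>l}J_{ii}=\mathbb E\sum_{i>l}\xi_i\Pi_i\le C(1+\sqrt\kappa)\Big(\sum_{j>l}\|\varphi_j^\circ\|_2^2\Big)^{1/2}+o(1).$$

By Hadamard's inequality, the minors $\det J_{II}$ with $|I|=\nu+1$ and $I\not\subset\{1,\dots,l\}$ sum to at most $(\operatorname{tr}J)^\nu\sum_{i>l}J_{ii}$. Since $\operatorname{tr}J$ is tight, the expectation of the minimum of this quantity and $1$ has an upper limit $\delta_l$ that tends to $0$ as $l\to\infty$.

For $I\subset\{1,\dots,l\}$, let $E_{I,\delta}$ be the $\delta$-neighbourhood of the projection of $\mathcal S$ on the coordinates $I$. By (2.12), on the event in (5.5) all the relations $\Pi_I\in E_{I,\delta}$ hold, except with probability $o(1)$. Proposition 4 now bounds the upper limit of the probability in (5.5) by
$$\delta_l+\sum_{I\subset\{1,\dots,l\},\ |I|=\nu+1}\operatorname{Leb}(E_{I,\delta}).$$
Letting $\delta\to0$ and then $l\to\infty$ proves (5.5). $\square$
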